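# On Finite-Particle SVGD with Memory

Claude

*Autonomous unpublished manuscript*

## 1 Setup

$$F=\frac1n\sum_{i=1}^n f_i,\qquad \pi\sim e^{-F},\qquad k(x,y)=\int\cos(\omega\cdot(x-y))\,\nu(d\omega)$$

$$\xi_i(x)=k(x,\cdot)\nabla f_i(x)-\nabla_xk(x,\cdot),\qquad g(\mu)=\frac1n\sum_{i=1}^n\int\xi_i\,d\mu$$

$$\phi_t=I-W_t,\qquad X_j^{t+1}=\phi_t(X_j^t),\qquad \hat\mu_t=\frac1N\sum_{j=1}^N\delta_{X_j^t},\qquad g_t=g(\hat\mu_t)$$

Let $H_0$ be the reproducing kernel Hilbert space of $k$ and $H=H_0^d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to these spaces, and $|\cdot|$ is the Euclidean or Frobenius norm. For a smooth density $\mu$, $g(\mu)$ is the field $S_\mu\nabla\log(\mu/\pi)$ of Stein variational gradient descent (SVGD; Liu and Wang, 2016). It satisfies $\langle g(\mu),w\rangle=\int(\nabla F\cdot w-\operatorname{div}w)\,d\mu$, and $\|g(\mu)\|$ is the kernel Stein discrepancy (KSD).

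We assume throughout:

- $\pi$ is a probability density on $\mathbb R^d$, the $f_i$ are $C^1$, and $\frac1n\sum_i|\nabla f_i(x)-\nabla f_i(y)|^2\le L^2|x-y|^2$. No convexity is assumed.
- $\nu\ne\delta_0$ is a symmetric probability measure with a finite fourth moment.
- $X_1^0,\dots,X_N^0$ are independent with law $\mu_0$, and $KL(\mu_0|\pi)\le\Delta<\infty$.

Put

$$\kappa^2=\int|\omega|^2d\nu,\quad \kappa_1^2=\sup_{|e|=1}\int(\omega\cdot e)^2d\nu,\quad \kappa_2^2=\sup_{|e|=1}\int|\omega|^2(\omega\cdot e)^2d\nu,\quad R=\frac1{8\kappa},$$

and fix any $\beta\ge L+2\kappa^2$. The maps $x\mapsto k(x,\cdot)$ and $x\mapsto\nabla_xk(x,\cdot)$ have norms $1$ and $\kappa$. Since $2(1-\cos s)\le s^2$, they are Lipschitz with constants $\kappa_1$ and $\kappa_2$. Hence every $w\in H$ has $|w|\le\|w\|$ and $|\nabla w|\le\kappa\|w\|$, and $\nabla w$ is $\kappa_2\|w\|$-Lipschitz.

Let $\mathcal F_t$ contain everything drawn before move $t$. An *algorithm* is any rule proposing $\mathcal F_t$-measurable fields $w_t\in H$ with $\|w_t\|\le R$. It may use the whole past and need not be continuous in it. Its moves are *plain* if $W_t=w_t$. They are *rounded* if $W_t$ is the unbiased random approximation of $w_t$ defined in Section 2, whose mean square error is at most $64d/(\beta N)$.

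**The problem.** Sun's note "On Nonconvex SVGD" (2021) combines SVGD with the PAGE estimator of Li, Bao, Zhang and Richtárik (2021). It works in the population limit $\mu_{t+1}=(I-w_t)_\#\mu_t$. There the descent lemma (see Korba, Salim, Arbel, Luise and Gretton, 2020, and Salim, Sun and Richtárik, 2022) and $KL\ge0$ give

$$\sum_{t<T}\langle g(\mu_t),w_t\rangle\le\Delta+\frac\beta2\sum_{t<T}\|w_t\|^2.\tag{1}$$

This inequality is what lets one import methods from nonconvex optimization. For $N$ particles the KL divergence is infinite. We ask whether (1) survives.

**Results.** With rounded moves, every algorithm satisfies, for all $N$ and $T$,

$$\mathbf E\sum_{t<T}\langle g_t,w_t\rangle\le\Delta+\beta\,\mathbf E\sum_{t<T}\|w_t\|^2+\frac{37dT}{N}.\tag{2}$$

This is Theorem 1. The other results are as follows.

- Under the moment condition (M) below, PAGE with clipped and rounded moves reaches KSD $O(N^{-1/2})$ at a random iterate, with any fixed probability. It needs $N$ iterations and $O(N^{3/2})$ component gradients in expectation (Theorem 2).
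- With plain moves and compactly supported $\mu_0$, the particle version of (1) holds in expectation up to an additive constant. This is true for $T\le cN^{1/(2d+2)}$ with Gaussian or inverse multiquadric kernels, and for $T\le c\log N$ with every kernel above (Theorem 3).
- Fix $0<\alpha\le2$. For a Matérn kernel in high enough dimension, perturbations of mean square $N^{-1-\alpha}$ are insufficient: (2) can fail after $O(\log N)$ steps (Theorem 4). So neither the exponent of the rounding error nor the logarithmic horizon can be improved in general.

**Earlier work.** Shi and Mackey (arXiv:2211.09721) obtain KSD $O((\log\log N)^{-1/2})$ by comparison with the population limit. Das and Nagaraj (arXiv:2305.17558) drive the flow with fresh particles and report $d^4/\varepsilon^{12}$ evaluations of $\nabla F$ for KSD $\varepsilon$.

The closest work is that of Banerjee, Balasubramanian and Ghosal (arXiv:2409.08469), who track the entropy of the joint law and obtain $O(N^{-1/2})$. The best discrete-time version we know, by Liu, Ghosh, Lu and Nowicki (arXiv:2612.41400), takes $N^2$ iterations, hence $nN^3$ component gradients. That method differentiates the map from one configuration to the next. It must be redone for each update rule (see He, Balasubramanian, Banerjee and Ghosal, arXiv:2602.05172), and it does not directly cover updates with memory. Zhang, Zhao and Chen (arXiv:1811.08052) treat variance reduction with finitely many particles, for dynamics that include a Langevin diffusion.

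The two $N^{-1/2}$ bounds just cited concern unmodified SVGD and do not need a translation-invariant kernel. Ours needs rounding. We do not prove the rate $N^{-1/2}$ for PAGE with plain moves.

## 2 PAGE

Fix $\gamma>0$ and a batch size $b$, and put $p=1/b$. The algorithm proposes

$$w_t=\gamma_tv_t,\qquad \gamma_t=\min\{\gamma,\ R/\|v_t\|\}.$$

After the move it sets

$$v_{t+1}=\begin{cases}\tilde g_{t+1}&\text{with probability }p,\\ v_t+\frac1b\sum_{s=1}^bD_s&\text{with probability }1-p,\end{cases}\qquad v_0=\tilde g_0 .$$

The *refresh* $\tilde g_t$ is either exactly $g_t$, or the mean of $\xi_i(X_j^t)$ over $b_0$ independent uniform pairs $(i,j)$. The $D_s$ are independent draws of one of two kinds.

- *Data sampling*, which is Sun's rule: $D=\frac1N\sum_j(\xi_i(X_j^{t+1})-\xi_i(X_j^t))$, with $i$ uniform.
- *Pair sampling*: $D=\xi_i(X_j^{t+1})-\xi_i(X_j^t)$, with $(i,j)$ uniform.

For PAGE we also assume that there are $\lambda>0$ and $B<\infty$ with

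$$\log\int e^{M/\lambda}d\pi\le B,\qquad M(x):=\frac1n\sum_i|\nabla f_i(x)|^2.\tag{M}$$

Since $M(x)\le2M(x_0)+2L^2|x-x_0|^2$, this follows from Sun's assumption $\int e^{a|x-x_0|^2}d\pi<\infty$. By Lemma 3, it also follows from bounded gradient variance, with no tail assumption.

**Rounding.** We use random Fourier features (Rahimi and Recht, 2007), sampled in the manner of Maurey's empirical method. For $z=(\omega,\theta)\in\mathbb R^d\times[0,2\pi)$ let

$$\Lambda(dz)=\frac{1+|\omega|^2/\kappa^2}{2}\,\nu(d\omega)\frac{d\theta}{2\pi},\qquad \psi_z(x)=\frac{2\cos(\omega\cdot x+\theta)}{\sqrt{1+|\omega|^2/\kappa^2}} .$$

Then $\Lambda$ is a probability measure, $|\psi_z|\le2$, $|\nabla\psi_z|\le2\kappa$, and $\int\psi_z(x)\psi_z(y)\,d\Lambda=k(x,y)$. So $k(x,\cdot)\mapsto(z\mapsto\psi_z(x))$ extends to a linear isometry $u\mapsto c_u$ from $H_0$ into $L^2(\Lambda)$, and $u(x)=\int c_u(z)\psi_z(x)\,d\Lambda$. For $r>0$ with $r\ge\|u\|$, put

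$$q_{u,r}=1+\frac{c_u+|c_u|-\int|c_u|\,d\Lambda}{r}.$$

Given $w=(w^1,\dots,w^d)$ with $\|w\|\le R$, set

$$m=\Big\lceil\frac{\beta R^2N}{4d}\Big\rceil,\qquad a_l=1+\Big\lfloor\frac{\sqrt d\,\|w^l\|}{R}\Big\rfloor,\qquad r_l=\frac{a_lR}{\sqrt d}.$$

For $l\le d$ and $s\le m$, draw $z_{l,s}$ independently with law $q_{w^l,r_l}\Lambda$. The rounding of $w$ is the field with components

$$W^l=\frac{r_l}{m}\sum_{s=1}^m\psi_{z_{l,s}} .$$

It is determined by the *message* $\zeta=((a_l),(z_{l,s}))$. Rounding makes no query to the $f_i$. We count iterations and component gradients, not arithmetic operations.

## 3 Main Proof

Lemma 1 below shows that rounded moves satisfy, at every point and conditionally on $\mathcal F_t$,

$$\begin{gathered}|W_t|\le4R,\qquad|\nabla W_t|\le\tfrac12,\qquad \mathbf EW_t=w_t,\qquad\mathbf E\nabla W_t=\nabla w_t,\\ \mathbf E|W_t-w_t|^2\le\rho,\qquad \mathbf E|\nabla W_t-\nabla w_t|^2\le\kappa^2\rho,\end{gathered}\tag{3}$$

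with $\rho=64d/(\beta N)$. Plain moves satisfy (3) with $\rho=0$. In both cases $\phi_t$ is a $C^1$ diffeomorphism.

**Descent.** Let

$$\mu_t=(\phi_{t-1}\circ\dots\circ\phi_0)_\#\mu_0,\qquad K_t=\int\log\Big(\frac{\mu_t}{\pi}\Big)\,d\hat\mu_t .$$

Thus $K_t$ is the KL integrand of the random density $\mu_t$, averaged over the particles that produced it. We have $\mathbf EK_0\le\Delta$. A change of variables gives

$$K_{t+1}-K_t=\int\big[F(x-W_t(x))-F(x)-\log\det(I-\nabla W_t(x))\big]\,d\hat\mu_t.\tag{4}$$

Each $K_t$ is integrable, because the moves are bounded and $\int|\nabla F|\,d\mu_0<\infty$ by Lemma 3. For a matrix $A$ with $|A|\le\frac12$,

$$|\log\det(I-A)+\operatorname{tr}A|\le\sum_{s\ge2}|A|^s/s\le|A|^2 .$$

Since $F$ is $L$-smooth, the integrand in (4) is at most $-\nabla F\cdot W_t+\operatorname{div}W_t+\frac L2|W_t|^2+|\nabla W_t|^2$. By (3),

$$\mathbf E[K_{t+1}-K_t\mid\mathcal F_t]\le-\langle g_t,w_t\rangle+\frac\beta2(\|w_t\|^2+\rho).$$

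So for every algorithm and every stopping time $\tau\le T$,

$$\mathbf EK_\tau+\mathbf E\sum_{t<\tau}\langle g_t,w_t\rangle\le\Delta+\frac\beta2\,\mathbf E\sum_{t<\tau}\|w_t\|^2+\frac{\beta\rho T}2 .\tag{5}$$

Unlike a KL divergence, $K_\tau$ can be very negative, because the maps can overfit the particles. Section 4 bounds it from below.

**The error of PAGE.** Fix $G>0$. Let $\tau$ be the first $t$ with $\int M\,d\hat\mu_t>G^2$, capped at $T$, and put

$$\ell=L+\kappa_1G+\kappa_2,\qquad E_t=\mathbf E\big[\|v_t-g_t\|^2\,\mathbf 1_{t<\tau}\big].$$

The kernel bounds of Section 1 give the pointwise form of Sun's Lipschitz estimate:

$$\|\xi_i(y)-\xi_i(x)\|\le|\nabla f_i(y)-\nabla f_i(x)|+(\kappa_1|\nabla f_i(x)|+\kappa_2)|y-x|.$$

By Minkowski's inequality and (3), on $\{t<\tau\}$,

$$\mathbf E\Big[\frac1{nN}\sum_{i,j}\|\xi_i(X_j^{t+1})-\xi_i(X_j^t)\|^2\,\Big|\,\mathcal F_t\Big]\le\ell^2(\|w_t\|^2+\rho).\tag{6}$$

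Given the move, either kind of $D$ has mean $g_{t+1}-g_t$, and its second moment is at most the double average in (6). Also $\|\xi_i(x)\|^2=|\nabla f_i(x)|^2+\kappa^2$. Hence a refresh before $\tau$ has mean square error at most $V$, where $V=0$ for exact refreshes and $V=(G^2+\kappa^2)/b_0$ for sampled ones.

The event $\{t+1<\tau\}$ is decided before the coin and the batch are drawn, and it is contained in $\{t<\tau\}$. Therefore $E_0\le V$ and

$$E_{t+1}\le pV+(1-p)E_t+\frac{\ell^2}{b}\big(\mathbf E[\|w_t\|^2\mathbf 1_{t<\tau}]+\rho\big).$$

Subtract $V$, iterate, and use $pb=1$:

$$\sum_{t<T}E_t\le VT+\ell^2\,\mathbf E\sum_{t<\tau}\|w_t\|^2+\ell^2\rho T.\tag{7}$$

## 4 Key Inequality

For measurable $h\ge0$ write $B_h=\log\int e^h\,d\pi$.

**Theorem 1** *Under the assumptions of Section 1, take any algorithm with rounded moves. For all $N,T\ge1$, every stopping time $\tau\le T$ and every $h\ge0$ with $B_h<\infty$,*

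$$\mathbf E\int h\,d\hat\mu_\tau+\mathbf E\sum_{t<\tau}\langle g_t,w_t\rangle\le\Delta+B_h+\beta\,\mathbf E\sum_{t<\tau}\|w_t\|^2+\frac{37dT}N .$$

*The choice $h=0$, $\tau=T$ is (2).*

**Proof 1** Lemmas 1 and 2 below, with $\log(T+1)\le dT$, give

$$\mathbf E\int h\,d\hat\mu_\tau\le B_h+\mathbf EK_\tau+\frac\beta2\,\mathbf E\sum_{t<\tau}\|w_t\|^2+\frac{5dT}N .$$

Add (5), in which $\beta\rho T/2=32dT/N$. ∎

For example, let $w_t=\Gamma_tg_t$ with $\|w_t\|\le R$, where $0\preceq\Gamma_t\preceq I/(2\beta)$ is any self-adjoint preconditioner built from the past. Then $\beta\|w_t\|^2\le\frac12\langle g_t,w_t\rangle$, so with rounded moves

$$\frac1T\sum_{t<T}\mathbf E\langle g_t,\Gamma_tg_t\rangle\le\frac{2\Delta}T+\frac{74d}N .$$

No derivative of $\Gamma_t$ with respect to the particles is needed.

**Lemma 1** *The rounding is well defined and satisfies (3) with $\rho=64d/(\beta N)$. There is a probability measure $P$ on messages, independent of $w$, such that*

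$$KL(\operatorname{Law}(\zeta)\,|\,P)\le\frac{\beta N}2\|w\|^2+4d .$$

*The first two bounds in (3) hold for every message in the space carrying $P$.*

**Proof 2** Shifting $\theta$ by half a period preserves $\Lambda$ and changes the sign of $\psi_z$, hence of every $c_u$. It leaves $|c_u|$ unchanged. So $c_u$, $\psi_z(x)$, $|c_u|\psi_z(x)$ and $c_u|c_u|$ all have integral zero. Together with $\int|c_u|\,d\Lambda\le\|u\|\le r$, this shows that $q=q_{u,r}$ is a probability density and

$$\int\psi_z(x)\,q\,d\Lambda=\frac{u(x)}r,\qquad \int q\log q\,d\Lambda\le\int(q-1)^2d\Lambda\le\frac{2\|u\|^2}{r^2}.$$

The first identity and its derivative in $x$ give $\mathbf EW=w$ and $\mathbf E\nabla W=\nabla w$.

Next,

$$\max\{\|w^l\|,R/\sqrt d\}\le r_l\le\|w^l\|+R/\sqrt d,$$

so $\sum_lr_l^2\le4R^2$. Equivalently, $(a_l)$ lies in the set $\mathcal A$ of positive integer vectors with $\sum_la_l^2\le4d$. Every message with $(a_l)\in\mathcal A$ has $|W|\le4R$ and $|\nabla W|\le4\kappa R=\frac12$. By independence, the two variances in (3) are at most $16R^2/m$ and $16\kappa^2R^2/m$, and $16R^2/m\le64d/(\beta N)$.

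Vectors in $\mathcal A$ have $\sum_la_l\le2d$, so $\#\mathcal A\le\binom{2d}d\le4^d$. Take $P=\operatorname{Unif}(\mathcal A)\otimes\Lambda^{\otimes md}$. The divergence is at most

$$d\log4+\sum_l\frac{2m\|w^l\|^2}{r_l^2}\le d\log4+\frac{2md\|w\|^2}{R^2}\le d\log 4+2d+\frac{\beta N}2\|w\|^2 .\qquad∎$$

The next lemma replaces the inequality $KL\ge0$. Its proof is the change of measure used for minimum description length by Barron and Cover (1991) and T. Zhang (2006). The same idea underlies the second law with feedback of Sagawa and Ueda (2010).

**Lemma 2** *Let $\zeta\mapsto W[\zeta]$ be a fixed measurable family of $C^1$ fields with $|W[\zeta]|\le4R$ and $|\nabla W[\zeta]|\le\frac12$, and let $W_t=W[\zeta_t]$. Suppose that, given $\mathcal F_t$, the message $\zeta_t$ has density $q_t$ with respect to a fixed probability measure $P$, and that $I_t=\int q_t\log q_t\,dP$ is bounded. Then for $\tau$ and $h$ as in Theorem 1,*

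$$\mathbf E\int h\,d\hat\mu_\tau\le B_h+\mathbf EK_\tau+\frac1N\Big(\mathbf E\sum_{t<\tau}I_t+\log(T+1)\Big).$$

**Proof 3** Put

$$U_t=\prod_{j=1}^N\frac{e^{h(X_j^t)-B_h}\,\pi(X_j^t)}{\mu_t(X_j^t)},\qquad Z_t=\prod_{s<t}q_s(\zeta_s).$$

The variable $U_t$ is a function of $X^0$ and $\zeta_0,\dots,\zeta_{t-1}$. If these messages are replaced by deterministic values, the $X_j^t$ become independent with density $\mu_t$. The mean of $U_t$ over $X^0$ is then at most $(\int e^{h-B_h}d\pi)^N=1$.

For any nonnegative measurable function $J$,

$$\mathbf E\Big[\frac{J(X^0,\zeta_0,\dots,\zeta_s)}{q_s(\zeta_s)}\,\Big|\,\mathcal F_s\Big]\le\int J(X^0,\zeta_0,\dots,\zeta_{s-1},\zeta)\,P(d\zeta).$$

Applying this for $s=t-1,\dots,0$ gives

$$\mathbf E\frac{U_t}{Z_t}\le\int\mathbf E\,U_t(X^0,\zeta_0,\dots,\zeta_{t-1})\,dP^{\otimes t}\le1 .$$

Summing over $t\le T$, we get $\mathbf E[U_\tau/Z_\tau]\le T+1$. Jensen's inequality then gives $\mathbf E\log U_\tau\le\mathbf E\log Z_\tau+\log(T+1)$. Finally,

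$$\log U_\tau=N\Big(\int h\,d\hat\mu_\tau-B_h-K_\tau\Big),\qquad \mathbf E\log Z_\tau=\mathbf E\sum_{t<\tau}I_t,$$

where the second identity uses $\{t<\tau\}\in\mathcal F_t$. ∎

The following bound on the score is known (see Negrea's 2022 thesis, and Altschuler and Chewi, "Shifted composition II").

**Lemma 3** *We have $\int e^{|\nabla F|^2/(4L)}d\pi\le2^{d/2}$, and therefore $\int|\nabla F|^2d\mu_0<\infty$. If $\frac1n\sum_i|\nabla f_i-\nabla F|^2\le\sigma^2$ everywhere, then (M) holds with $\lambda=4L$ and $B=\frac d2\log2+\frac{\sigma^2}{4L}$.*

**Proof 4** Smoothness gives $e^{-F(x-u)}\ge e^{-F(x)+u\cdot\nabla F(x)-L|u|^2/2}$. Integrating in $x$ yields $\int e^{u\cdot\nabla F}d\pi\le e^{L|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/(2L))$ proves the first claim. The second follows from $\int h\,d\mu_0\le\Delta+B_h$, and the third from $M\le|\nabla F|^2+\sigma^2$. ∎

**Theorem 2** *Assume also (M). Fix $\delta\in(0,1)$ and set*

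$$G^2=\frac{\lambda(\Delta+B+45d)}\delta,\qquad \beta=L+\kappa_1G+\kappa_2+2\kappa^2,\qquad\gamma=\frac1{5\beta}.$$

*Run PAGE with rounded moves for $T=N$ steps, with any $b$ and either kind of sampling. Let the refreshes be exact, or sampled with $b_0=\lceil(G^2+\kappa^2)N/(10\beta d)\rceil$. If $S$ is independent and uniform on $\{0,\dots,N-1\}$, then for $0<\varepsilon\le\sqrt L$,*

$$\mathbf P\big(\mathrm{KSD}(\hat\mu_S)>\varepsilon\big)\le\delta+\frac{10\beta(\Delta+45d)}{N\varepsilon^2}.$$

*The expected number of evaluations of a single $\nabla f_i$ at a single point is at most*

- *$N(n+3\lceil\sqrt n\rceil N)$, for data sampling with exact refreshes and $b=\lceil\sqrt n\rceil$;*
- *$b_0+3\lceil\sqrt{b_0}\rceil N=O(N^{3/2})$, for pair sampling with sampled refreshes and $b=\lceil\sqrt{b_0}\rceil$.*

**Proof 5** Take the stopping time $\tau$ of (7). As in the analysis of PAGE,

$$2\langle g_t,w_t\rangle\ge\gamma_t\big(\|g_t\|^2+\|v_t\|^2\big)-\gamma\|v_t-g_t\|^2,\qquad\|w_t\|^2\le\gamma\gamma_t\|v_t\|^2 .$$

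Insert these bounds and (7) into Theorem 1, and use $\ell\le\beta$. The coefficient left in front of $\mathbf E\sum_{t<\tau}\gamma_t\|v_t\|^2$ is at least

$$\frac12-\beta\gamma-\frac{\beta^2\gamma^2}2\ge\frac14 .$$

Since $T=N$ and $V\le10\beta d/N$, the additive errors total

$$37d+\frac{\gamma VT}2+\frac{\gamma\ell^2\rho T}2\le37d+d+6.4d\le45d .$$

Hence

$$\mathbf E\int h\,d\hat\mu_\tau+\frac12\,\mathbf E\sum_{t<\tau}\gamma_t\Big(\|g_t\|^2+\frac12\|v_t\|^2\Big)\le\Delta+B_h+45d.\tag{8}$$

First take $h=M/\lambda$. On $\{\tau<T\}$ we have $\int h\,d\hat\mu_\tau>G^2/\lambda$, so $\mathbf P(\tau<T)\le\delta$.

Now take $h=0$. If $\|g_t\|>\varepsilon$, the summand in (8) is at least $\gamma\varepsilon^2$. This is clear when $\gamma_t=\gamma$. Otherwise $\gamma_t=R/\|v_t\|$, and the summand is at least $\sqrt2R\|g_t\|\ge\gamma\varepsilon^2$, because $R/\gamma\ge5(L+2\kappa^2)/(8\kappa)\ge\sqrt L\ge\varepsilon$. Thus

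$$\sum_{t<T}\mathbf P(\|g_t\|>\varepsilon,\ t<\tau)\le\frac{2(\Delta+45d)}{\gamma\varepsilon^2}.$$

Divide by $T=N$ and add $\mathbf P(\tau<T)$.

In expectation, a step costs at most $nN/b+2bN$ evaluations with data sampling and $b_0/b+2b$ with pair sampling. Adding the cost of $v_0$ gives the stated counts. ∎

To see the dependence on $d$, take the Gaussian kernel $e^{-|x-y|^2/(2d)}$ or the inverse multiquadric kernel $(1+|x-y|^2/d)^{-1/2}$. Both have $\kappa=1$, $\kappa_1^2=1/d$ and $\kappa_2^2\le9/d$. Let $L$ and $\delta$ be constants and let $\Delta,\sigma^2=O(d)$. Then $\beta=O(1)$. With probability $1-2\delta$, KSD $\varepsilon\le\sqrt L$ is reached with $O(d/\varepsilon^2)$ particles and iterations. Pair sampling uses $O(d^{3/2}/\varepsilon^3)$ component gradients in expectation, whatever $n$ is. For comparison, $N$ exact samples from the standard Gaussian have $\mathbf E\,\mathrm{KSD}^2=(d+1)/N$.

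## 5 Without Rounding

**Theorem 3** *Under the assumptions of Section 1, let the moves be plain and let $\mu_0$ have compact support. Let $h=0$, or $h=M/\lambda$ if (M) holds. There is a constant $C$, depending on the problem but not on $N$, $T$ or the algorithm, such that each of the conditions*

1. *$\nu$ has finite support and $N\ge CT^2$;*
2. *$\int e^{c|\omega|}d\nu<\infty$ for some $c>0$, and $N\ge CT^{2d+2}$;*
3. *$N\ge e^{CT}$*

*implies, for every stopping time $\tau\le T$,*

$$\mathbf E\int h\,d\hat\mu_\tau+\mathbf E\sum_{t<\tau}\langle g_t,w_t\rangle\le\Delta+B_h+\frac\beta2\,\mathbf E\sum_{t<\tau}\|w_t\|^2+2.\tag{9}$$

*Suppose that (M) and one of these conditions hold. Run PAGE for $T$ plain steps, with exact refreshes and with $G,\beta,\gamma$ as in Theorem 2. Then for an independent uniform $S<T$ and $0<\varepsilon\le\sqrt L$,*

$$\mathbf P\big(\mathrm{KSD}(\hat\mu_S)>\varepsilon\big)\le\delta+\frac{10\beta(\Delta+45d)}{T\varepsilon^2}.$$

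Condition 2 covers the Gaussian and inverse multiquadric kernels. In this setting, Sun's rule with a clipped step needs only polynomially many particles in each fixed dimension.

**Proof 6** We round only in the analysis. The value of $C$ may change from line to line. Any $T$ plain moves keep the particles in a fixed ball $\mathcal B$ of radius $CT$. Let $\mathcal W$ be a finite subset of $\{\|w\|\le R\}$ that approximates this set within $\eta$ in the seminorm $\sup_{\mathcal B}(|w|+|\nabla w|)$. Let $\tilde w_t$ be a nearest point of $\mathcal W$ to $w_t$.

Move a second system $\tilde X^t$ by the fields $\tilde w_t$, starting from $X^0$, and define $\tilde K_t$ for it. Since $w_t$ is $\frac18$-Lipschitz,

$$|X_j^{t+1}-\tilde X_j^{t+1}|\le\tfrac98|X_j^t-\tilde X_j^t|+\eta,\qquad\text{so}\qquad|X_j^t-\tilde X_j^t|\le8\eta(9/8)^T .$$

The functions $\nabla F$ and $\sqrt M$ are $L$-Lipschitz, so $F$ and $h$ are $CT$-Lipschitz on $\mathcal B$. Also $\nabla w_t$ is $\kappa_2R$-Lipschitz, and $\log\det(I-A)$ is Lipschitz on $\{|A|\le\frac12\}$. Summing (4), we can therefore choose $\eta=e^{-CT}$ so that

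$$|K_t-\tilde K_t|+\max_j|h(X_j^t)-h(\tilde X_j^t)|\le1\qquad(t\le T).$$

Apply Lemma 2 to the second system, with message $\tilde w_t$ and $P$ uniform on $\mathcal W$. Here $I_t=\log\#\mathcal W$. Combining this with (5) for the first system proves (9) whenever $N\ge T(1+\log\#\mathcal W)$. It remains to bound $\#\mathcal W$.

In case 1, $H$ has finite dimension, so $\log\#\mathcal W\le CT$.

In case 2, the formula $u(x)=\int c_u(z)\psi_z(x)\,d\Lambda$ and Cauchy–Schwarz extend each $u\in H_0$ holomorphically to the strip $|\operatorname{Im}x|<c/2$, with bound $C\|u\|$. Cover $\mathcal B$ by $CT^d$ cubes of a small fixed side. By Cauchy's estimates, on each cube a Taylor polynomial of degree $CT$ approximates $w$ within $\eta/4$ in $C^1$. It has at most $CT^d$ coefficients, which are bounded after rescaling the cube. Record each to precision $e^{-CT}$, so that fields with the same record are within $\eta$. Keeping one field per record gives $\log\#\mathcal W\le CT^{2d+1}$.

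In case 3, $w$ and $\nabla w$ are uniformly bounded and Lipschitz. Recording them to precision $\eta/C$ on a grid of mesh $\eta/C$ gives $\log\#\mathcal W\le e^{CT}$.

For PAGE, repeat Proof 5 with (9) in place of Theorem 1 and with $V=\rho=0$. Since $2\le45d$, inequality (8) still holds. ∎

Noise of order $N^{-1/2}$ also appears in the stochastic SVGD of Gallego and Ríos Insua (2018), where it makes $\pi^{\otimes N}$ invariant. The last theorem shows that, for a statement valid in all dimensions, (2) needs this exponent however the perturbation is designed.

**Theorem 4** *Let $0<\alpha\le2$ and let $d$ be even with $d-1>24/\alpha$. Take $n=1$, $F=|x|^2/2$, $\nu(d\omega)\propto(1+|\omega|^2)^{-d/2-3}d\omega$, and $\mu_0$ uniform on $[-1,1]^d$. Suppose the particles move by*

$$X_j^{t+1}=X_j^t-w_t(X_j^t)+\eta_j^t,$$

*where the perturbations come from any mechanism with $\mathbf E[|\eta_j^t|^2\mid\mathcal F_t]\le N^{-1-\alpha}$. Zero perturbations are allowed. There are $c,C>0$, depending only on $\alpha,d,\beta$, such that for every $N\ge C$ some algorithm satisfies*

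$$\mathbf E\sum_{t<T}\big(\langle g_t,w_t\rangle-\beta\|w_t\|^2\big)\ge cT-C\log N\qquad\text{for all }T\le N^{\alpha/2}/4 .$$

*In particular, for large $N$, both (2) and (9) with $h=0$ fail at some $T=O(\log N)$.*

**Proof 7** The algorithm presses the particles onto a hyperplane. It then expands the space around the hyperplane while holding them there.

Here $H_0$ is the Sobolev space of integer order $d/2+3$, with an equivalent norm. Choose $\chi\in C_c^\infty$ equal to $1$ on $[-2,2]^d$, and put $u(x)=c_0\chi(x)x_1e_1$. Take $c_0\in(0,\frac12)$ so small that $\|u\|\le R/2$ and $\beta\|u\|^2\le c_0/4$. Let $t_0=\lceil(\log N)/c_0\rceil$. Set $u_t=u$ for $t\le t_0$ and $u_t=-u$ afterwards.

Let $Y_j^t$ be $X_j^0$ with its first coordinate multiplied by $(1-c_0)^t$ if $t\le t_0$, and by $0$ if $t>t_0$. Then $Y_j^t-u_t(Y_j^t)=Y_j^{t+1}$, except at $t=t_0$, where the error is at most $1/N$.

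Put $s=N^{-2/(d-1)}$. Call a time $t$ *good* if both of the following hold:

- the projections of the $X_j^0$ onto the last $d-1$ coordinates are $s$-separated;
- $\sum_j|X_j^r-Y_j^r|^2\le N^{-\alpha/2}$ for all $r\le t$.

A given pair violates the first condition with probability at most $s^{d-1}=N^{-2}$. So time $0$ is good with probability at least $\frac12$.

Let $t$ be good and $N$ large. Since $N^{-\alpha/4}=o(s)$, the $X_j^t$ are $s/2$-separated and lie in $(-2,2)^d$. The vectors $y_j=X_j^t-u_t(X_j^t)-Y_j^{t+1}$ satisfy $\sum_j|y_j|^2\le CN^{-\alpha/2}$. Fix a smooth $\chi_0$ supported in $\{|x|<\frac14\}$ with $\chi_0(0)=1$, and put

$$\tilde u_t(x)=\sum_jy_j\,\chi_0\Big(\frac{x-X_j^t}s\Big).$$

The summands have disjoint supports, so

$$\|\tilde u_t\|^2\le Cs^{-6}\sum_j|y_j|^2\le CN^{12/(d-1)-\alpha/2}=o(1).$$

Propose $w_t=u_t+\tilde u_t$ at good times and $w_t=0$ otherwise. Then $\|w_t\|\le R$.

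After a good time $t$ we have $X_j^{t+1}-Y_j^{t+1}=\eta_j^t$. By Markov's inequality, time $t+1$ fails to be good with conditional probability at most $N^{-\alpha/2}$. Hence all times up to $N^{\alpha/2}/4$ are good with probability at least $\frac14$.

Times that are not good contribute $0$ to the sum. At good times $\|g_t\|\le C$, so each $t\le t_0$ contributes at least $-C$. At a good time $t>t_0$,

$$\langle g_t,w_t\rangle-\beta\|w_t\|^2=c_0\int(1-x_1^2)\,d\hat\mu_t-\beta\|u\|^2+o(1)\ge\frac{c_0}2,$$

because $\int x_1^2\,d\hat\mu_t\le N^{-1-\alpha/2}$. Summing over $t<T$ and using $t_0=O(\log N)$ finishes the proof. ∎
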